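\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\begin{document}
\title{\bf On the limits of thresholding for mixtures of linear regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang and Chen proposed to learn a mixture of linear regressions with subgaussian noise, in quasi-polynomial time, from the covariates whose label falls in one narrow window. We determine the complexity of this approach. If the noise level $\sigma$ exceeds the smallest allowed weight norm $c$ by any fixed factor, the best statistical query cost over all windows is $d^{\Theta(\sigma^2\log(1/(\epsilon p_{\min})))}$, already for two components. If $\sigma<c$, the cost is polynomial for every fixed number of components. Our construction also gives a superpolynomial statistical query lower bound for truncated linear regression with a known survival interval and a known noise law.
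\end{abstract}

\section{Introduction}
A mixture of linear regressions (MLR) generates a pair $(x,y)$ by
\begin{equation}\label{model}
i\sim(p_1,\dots,p_k),\qquad x\sim\mathcal N(0,I_d),\qquad y=\langle w_i,x\rangle+\eta ,
\end{equation}
with $i,x,\eta$ independent. The law of $\eta$ is unknown. It is centered and $\sigma$-subgaussian, that is, $\E e^{t\eta}\le e^{\sigma^2t^2/2}$ for all $t$; we call $\sigma^2$ a variance proxy. An answer is \emph{$\epsilon$-accurate} if, up to a permutation, it gives every weight $w_i$ within distance $\epsilon$.

\noindent\textbf{Assumptions.} Fix a constant $c\in(0,1/3]$, and let $d\ge2$ and $0<\epsilon<c/4$.\\
(A1) All proportions are at least $p_{\min}$, where $0<p_{\min}\le1/2$.\\
(A2) $c\le|w_i|\le1$ for all $i$, and $|w_i-w_j|\ge c$ for $i\ne j$.\\
We write $\ell=\log(1/(\epsilon p_{\min}))$.

For separated weights and little or no noise, the dependence of the running time on $k$ went from exponential \cite{LL} to subexponential \cite{CLS} and then quasi-polynomial \cite{DK20}. Polynomial time is now known for density estimation under Gaussian noise \cite{DK25,CQW} and for noiseless recovery \cite{CQW}. To handle large subgaussian noise, including $\sigma>|w_i|$, Huang and Chen \cite{HC} keep only the samples whose label lies in a window of width $c\epsilon$ at height $T\asymp(1+\sigma)\sqrt{\log(1/\epsilon)}$. They cluster the retained covariates using \cite{HL}, and state a running time whose quasi-polynomial factor is $(dk)^{O(\log^2(1/\epsilon))}$. Their argument has a gap. Lemma 2.1 of \cite{HC} places the cluster means near $Tw_i/|w_i|^2$, but conditioning on the label changes the law of the noise. For Gaussian noise, the mean of component $i$ given $y=T$ is $Tw_i/(|w_i|^2+\sigma^2)$.

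We ask what thresholding can achieve with the best window and the best use of the retained data. A \emph{thresholding algorithm} fixes a window
\[
W=(T-h/2,\,T+h/2),\qquad 0<h\le c,
\]
as a function of $d,k,c,\sigma,p_{\min},\epsilon$. It has access only to the \emph{retained law} $\mathcal D$ of $x$ given $y\in W$, and must be $\epsilon$-accurate with probability $2/3$ on every model. The method of \cite{HC} has this form once its averages of retained labels are replaced by $T$, which changes them by at most $c\epsilon$. A \emph{statistical query} (SQ) algorithm asks for expectations of $[-1,1]$-valued functions and receives them up to an adversarial error $\tau$, the tolerance. Let $\alpha=\Prob(y\in W)$, so that a retained sample costs $1/\alpha$ raw samples. The \emph{cost} of the algorithm is the worst-case maximum of the number of queries, $1/\tau$ and $1/\alpha$.

Our main result, Theorem \ref{main}, has three parts.
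\begin{itemize}
\item If $\sigma\ge sc$ for a fixed $s>1$, every SQ thresholding algorithm has cost $d^{\Omega(\sigma^2\ell)}$ for large $\ell$ and $d$, even when $k=2$. Windows below height of order $\sigma\sqrt\ell$ do not identify the weights. At a higher window, suitable noise makes $\mathcal D$ agree with $\mathcal N(0,I_d)$ in $\Omega(T^2)$ moments.
\item For all $k$ and $\sigma$, thresholding succeeds in time $d^{O((1+\sigma)^2\ell)}$.
\item If $\sigma<c$, it succeeds in time $\mathrm{poly}(d)(2k)^{O(\ell)}$, which is polynomial in $d,1/\epsilon,1/p_{\min}$ for fixed $k$.
\end{itemize}
So for fixed $\sigma>c$ and $p_{\min}\ge\epsilon^{O(1)}$, the exponent $\log^2(1/\epsilon)$ of \cite{HC} can be lowered to $\log(1/\epsilon)$, and SQ thresholding cannot lower it further. Unlike the exponent stated in \cite{HC}, it must grow with $\sigma$ and $1/p_{\min}$. The obstacle is computational: for fixed $k$ and $\sigma$, polynomially many retained samples suffice.

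The same noise makes a single regression hard, even when the retained labels are visible and the noise law is known (Theorem \ref{trunc}). This is the truncated regression problem, for which \cite{DGTZ,KMKC} give efficient algorithms under Gaussian noise. We know of no earlier superpolynomial lower bound for it with a known survival interval. The bound of \cite{DKPZ} for truncated Gaussians uses an unknown survival set, and the bound of \cite{DGKLP} for untruncated regression with independent noise is polynomial.

The step from moment matching to SQ hardness is standard \cite{Sz,FGRVX,DKS,DPLB}. Our task is to realize the matching by a centered additive noise of variance proxy barely above $|w_i|^2$. Our algorithm keeps the idea of \cite{HC} of locating the points $w_i/|w_i|^2$, and finds candidates by random reweighting in the spirit of \cite{BKS}.

\section{Main results}
Negating the weights and the noise if necessary, we assume $T\ge0$. Let $U_a$ denote a uniform variable on $[-a/2,a/2]$, independent of everything else; it has variance proxy $a^2/12$. The variable $S=T+U_h-\eta$ has density $g(t)=\Prob(t+\eta\in W)/h$. Hence
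\begin{equation}\label{accept}
\frac{d\mathcal D}{d\mathcal N(0,I_d)}(x)=\frac{\Prob(y\in W\mid x)}{\alpha}=\frac h\alpha\sum_ip_i\,g(\langle w_i,x\rangle)\le\frac1\alpha .
\end{equation}
Let $\phi$ be the standard normal density. The orthonormal Hermite polynomials $H_n$ are defined by $\sqrt{n!}\,H_n\phi=(-1)^n\phi^{(n)}$. We use three facts.

(F1) Cram\'er's inequality gives $|H_n\phi|\le1$. Mehler's formula $\sum_n\theta^nH_n(z)^2=(1-\theta^2)^{-1/2}e^{\theta z^2/(1+\theta)}$ gives $|H_n(z)|\phi(z)\le\theta^{-n/2}e^{-(1-\theta)z^2/2}$ for $0<\theta\le1/2$.

(F2) The coefficients of a complex polynomial $P$ of degree at most $n$ are bounded by $3^n\sup_{[-1,1]}|P|$. For a measurable subset $E$ of an interval $I$, Remez's inequality gives $\sup_I|P|\le(4|I|/|E|)^n\sup_E|P|$. See \cite{BE}.

(F3) For any $\varsigma>0$, a centered variable with $|Z|\le A$ has variance proxy $\varsigma^2+\E[Z^2]e^{A^2/(2\varsigma^2)}$. Indeed, $\E e^{tZ}\le1+\frac{t^2}2\E[Z^2]e^{|t|A}$ and $|t|A\le\varsigma^2t^2/2+A^2/(2\varsigma^2)$.

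\medskip
We first show that a low window fails, however many samples are available.

\begin{lemma}\label{low}
There is an absolute constant $C_0\ge1$ with the following property. If $\sigma\ge c$ and
\[
\delta:=\min(\epsilon,p_{\min})\le\exp\big(-C_0(1+T^2/\sigma^2)\big),
\]
then two models with $k=2$ have the same retained law and no common $\epsilon$-accurate answer.
\end{lemma}

\begin{proof}
Take $C_0$ large. Then $\delta\le1/24$, and by (F3) with $\varsigma=\sigma/2$, every centered $Z$ with
\begin{equation}\label{rare}
|Z|\le7(T+\sigma),\qquad \E Z^2\le200\,\delta\,(T+\sigma)^2
\end{equation}
has variance proxy $\sigma^2/2$. Fix a unit vector $e$, and recall that $h\le\sigma$.

\emph{Case $\delta=\epsilon$.} Let $\lambda=1-4\epsilon$, and let $\xi$ be an independent random sign with mean $\lambda$. Both models have equal proportions. The first has weights $\pm\lambda e$ and noise $U_{\lambda h}$. The second has weights $\pm e$ and noise $U_{h/\lambda}+Z$, where $Z=(1-\xi/\lambda)T$. This $Z$ is centered, $|Z|\le3T$ and $\E Z^2\le18\epsilon T^2$. So both noises are $\sigma$-subgaussian. The variables $S,S'$ of the two models satisfy
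\[
S/\lambda\overset d=T/\lambda+U_h+U_{h/\lambda},\qquad S'\overset d=\xi T/\lambda+U_h+U_{h/\lambda}.
\]
These have the same symmetrization, so $\lambda(g(\lambda u)+g(-\lambda u))=g'(u)+g'(-u)$, where $g'$ denotes the density of $S'$. By (\ref{accept}) the retained laws coincide, while the weights differ by $4\epsilon$.

\emph{Case $\delta=p_{\min}$.} Let $M=-2$ with probability $4\delta$, and $M=1$ otherwise. Independently, let $M'=-3$ with probability $3\delta$, and $M'=1$ otherwise. Both have mean $1-12\delta$. Put $T_0=T/(1-12\delta)\le2T$ and $S_0=T_0+U_h$. The two models are
\[
\begin{array}{lll}
\text{weights }(e,-e/2),&\text{proportions }\frac{(1-4\delta,\ 2\delta)}{1-2\delta},&S\overset d=M'S_0;\\[4pt]
\text{weights }(e,-e/3),&\text{proportions }\frac{(1-3\delta,\ \delta)}{1-2\delta},&S'\overset d=MS_0 .
\end{array}
\]
To realize $S$, take $\eta=T-M'T_0+J$. Here, given $M'$, the variable $J$ is uniform on the centered progression with $|M'|$ terms and step $h$, so that $U_h-J$ is distributed as $M'U_h$. This $\eta$ is centered, $|\eta|\le7T+h$ and $\E\eta^2\le192\delta T^2+4\delta h^2$, so (\ref{rare}) holds. The same construction realizes $S'$.

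For $\lambda\neq0$, the function $|\lambda|g(\lambda u)$ is the density of $S/\lambda$. Hence in both models the sum in (\ref{accept}) equals $(1-2\delta)^{-1}$ times the density of $MM'S_0$ at $\langle e,x\rangle$. The second weights differ by $1/6>2\epsilon$.
\end{proof}

We turn to high windows. If $u\sim\mathcal N(0,1)$, then $y=u+\eta$ has density $f(y)=\E\phi(y-\eta)$, and
\begin{equation}\label{cond}
\E[H_n(u)\mid y]=\frac{(-1)^nf^{(n)}(y)}{\sqrt{n!}\,f(y)},\qquad |f^{(n)}|\le\sqrt{n!},
\end{equation}
where the bound follows from (F1). So the retained covariates look Gaussian when $f$ is flat to high order. The next lemma, our main construction, achieves this at every noise level above $1$.

\begin{lemma}\label{flat}
For every $s>1$ there are $\kappa\in(0,1)$ and $T_1$ such that, for all $T\ge T_1$ and $0\le h\le1$, some bounded centered $s$-subgaussian $\eta$ satisfies
\[
\E f^{(n)}(T+U_h)=0\quad(1\le n\le\kappa T^2),\qquad f(y)\ge e^{-T^2/2}\quad(|y-T|\le\kappa T).
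\]
\end{lemma}

\begin{proof}
Let $\varsigma^2=(1+s^2)/2$, and fix $\theta\in(0,1/4)$ with $(1+\theta)^2<(1-4\theta)\varsigma^2$. We will take $\kappa\le\theta/2$ small in terms of $\theta$, and then $T_1$ large. Put
\[
L=\lfloor\kappa T^2\rfloor,\quad R=\theta T,\quad\delta=e^{-(1-4\theta)T^2/2},\quad\Psi_n(z)=\E(H_n\phi)(z+U_h).
\]
We seek a law $\nu$ for $T-\eta$ that has mean $T$ and annihilates $\Psi_1,\dots,\Psi_L$.

\emph{Step 1: a Gram matrix.} Let $\Gamma=(\int_{-R}^R\Psi_n\Psi_{n'})_{1\le n,n'\le L}$. For a unit vector $q\in\mathbb R^L$, the function $\Psi=\sum q_n\Psi_n$ has Fourier transform
\[
\frac{\sin(h\omega/2)}{h\omega/2}\,P(\omega)\,e^{-\omega^2/2},\qquad P(\omega)=\sum_{n=1}^Lq_n\frac{(\mathrm i\omega)^n}{\sqrt{n!}} .
\]
Let $I=[-\sqrt L,\sqrt L]$. Since $L^n\ge n!$, (F2) gives $\sup_I|P|\ge3^{-L}L^{-1/2}$. It also gives $|P|\ge12^{-L}\sup_I|P|$ on at least two thirds of $I$. The first factor has modulus at least $1/(2\sqrt L)$ unless $h\omega/2$ is within $\pi/6$ of a nonzero multiple of $\pi$, which excludes at most a third of $I$. By Plancherel's theorem, $\int_{\mathbb R}\Psi^2\ge C^{-L}$ for an absolute $C$. By Jensen's inequality,
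\[
\int_{|z|>R}\Psi^2\le\int_{|z|>R/2}\Big(\sum q_nH_n\Big)^2\phi^2\le\phi(R/2)\le e^{-\theta^2T^2/8}.
\]
For small $\kappa$ it follows that the least eigenvalue of $\Gamma$ is at least $C^{-L}/2$.

\emph{Step 2: matching.} For $z_0\in[T,T+1]$, define $r=\sum_{n=1}^Lr_n\Psi_n$ by the linear system
\[
\int_{-R}^Rr\,\Psi_n=-\frac{\Psi_n(z_0)}\delta+\int_{|z|>R}\Psi_n\qquad(1\le n\le L),
\]
whose matrix is $\Gamma$. By (F1), the first term on the right has modulus at most $\theta^{-L/2}e^{-\theta T^2}$. By Cauchy--Schwarz, the second has modulus at most $\int_{|z|>R/2}|H_n|\phi\le2e^{-\theta^2T^2/16}$. Since $|\Psi_n|\le1$,
\[
\sup|r|\le2LC^L\big(\theta^{-L/2}e^{-\theta T^2}+2e^{-\theta^2T^2/16}\big)\le1/2 .
\]
Let $\nu$ be the normalization of the positive measure consisting of a unit atom at $z_0$ and the density $\delta(1+r)$ on $[-R,R]$. Since $\int_{\mathbb R}\Psi_n=0$, the system says that $\int\Psi_n\,d\nu=0$.

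\emph{Step 3: the noise.} The mean of $\nu$ is continuous in $z_0$. It is below $T$ at $z_0=T$, and it is $T+1-O(T^2\delta)>T$ at $z_0=T+1$. Choose $z_0$ so that it equals $T$. Then $\eta$ is centered, $|\eta|\le(1+\theta)T$, and $\E\eta^2\le\int(z-z_0)^2d\nu=O(T^3\delta)$. By (F3), $\eta$ has variance proxy
\[
\varsigma^2+O(T^3)\exp\Big(\frac{T^2}2\Big[\frac{(1+\theta)^2}{\varsigma^2}-(1-4\theta)\Big]\Big)\le s^2 .
\]
Finally, for $|y-T|\le R/2$ we have $f(y)\ge\frac\delta4\int_{-R}^R\phi(y-T+z)\,dz\ge\delta/8\ge e^{-T^2/2}$.
\end{proof}

We need the usual pairwise correlation bound \cite{Sz,FGRVX,DKS}, and include its short proof. Given a random pair $(u,Y)$ and a unit vector $v$, let $D_v$ be the law of $(x,Y)$, where $\langle v,x\rangle=u$ and the part of $x$ orthogonal to $v$ is an independent standard Gaussian. Let $D_0$ be the product of $\mathcal N(0,I_d)$ and the law of $Y$.

\begin{lemma}\label{sq}
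Suppose $dD_v/dD_0$ is bounded. Let $\beta_n=\E\big[\E[H_n(u)\mid Y]^2\big]$, and suppose $\sum_{n\ge1}\beta_n\le\beta$ and $\sum_{n\ge1}\beta_nd^{-n/4}\le\gamma$. Consider an SQ algorithm of tolerance at least $\sqrt{2\gamma}$ that, for every $v$, finds a point within $1/4$ of $\pm v$ with probability $2/3$. If $d$ exceeds an absolute constant, it makes at least $(\gamma/\beta)e^{\sqrt d/5}$ queries.
\end{lemma}

\begin{proof}
Hoeffding's inequality for random sign vectors gives $N=\lfloor e^{\sqrt d/4}\rfloor$ unit vectors with pairwise inner products at most $d^{-1/4}$ in modulus. Put $r_v=dD_v/dD_0-1$. Hermite expansion gives $\langle r_v,r_{v'}\rangle_{D_0}=\sum_{n\ge1}\beta_n\langle v,v'\rangle^n$. Suppose a query $\psi$ has $|\langle\psi,r_v\rangle|>\sqrt{2\gamma}$ for $j$ of these vectors. With suitable signs,
\[
2\gamma j^2\le\Big\|\sum\pm r_v\Big\|^2\le j\beta+j^2\gamma,
\]
so $j\le\beta/\gamma$. Answer every query by its $D_0$-expectation as long as this is valid. For $Q$ queries it remains valid for all but $Q\beta/\gamma$ of the vectors, and the resulting output is correct for at most one. Averaging over $v$ and the randomness of the algorithm gives $(Q\beta/\gamma+1)/N\ge2/3$.
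\end{proof}

By Lemma \ref{flat}, the mean of a retained component can be zero, so the algorithm must undo the effect of conditioning. In what follows we allow any $h\le1$, and we let the noise, and hence $S=S_i$, depend on the component. Put
\[
u_i=\frac{w_i}{|w_i|},\qquad b_i=\frac{S_i}{|w_i|},\qquad\pi_i=\frac{p_i/|w_i|}{\sum_jp_j/|w_j|}\ge c\,p_{\min},\qquad B=\frac{2T}c .
\]
Let $\mathbf H_n(x)$ be the symmetric tensor with $\langle\mathbf H_n(x),e^{\otimes n}\rangle=H_n(\langle e,x\rangle)$ for unit vectors $e$. For Gaussian $x$, its mean given $\langle u_i,x\rangle=b$ is $H_n(b)u_i^{\otimes n}$. So (\ref{accept}) gives
\begin{equation}\label{tensor}
\mathbf M_n:=\E_{\mathcal D}\mathbf H_n(x)=A\sum_i\pi_i\,\E[(H_n\phi)(b_i)]\,u_i^{\otimes n},\qquad A=\frac h\alpha\sum_j\frac{p_j}{|w_j|}.
\end{equation}
Taking $n=0$ shows that $A\ge1$. The variables $b_i$ here have their unconditioned laws. To reach their moments, we approximate powers by Hermite functions.

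\begin{lemma}\label{approx}
For integers $1\le m\le B^2$ and $0\le t\le m$ there is an explicit function $\psi_t=\sum_{j\ge0}c_{t,j}H_{t+2j}\phi$, with $t+2j\le23B^2$ and $\sum_j|c_{t,j}|\le e^{O(B^2)}$, such that
\[
|\psi_t(b)-(b/B)^t|\le\begin{cases}e^{6m-2B^2},&|b|\le B,\\ e^{3m(1+|b|/B)},&|b|>B.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $N=\lceil4B^2/m\rceil$ and $J=mN\in[4B^2,5B^2]$. Let $\xi_1,\dots,\xi_m$ be independent and uniform on $\{0,\dots,N-1\}$. Define
\[
\omega_j=\Prob(J+\xi_1+\dots+\xi_m\ge j),\qquad\chi(z)=e^{-z}\sum_{j\ge0}\omega_j\frac{z^j}{j!},
\]
\[
\psi_t(b)=\frac{t!}{(2t)!\,B^t}\,\frac{d^t}{db^t}\big[b^{2t}\chi(b^2/2)\big].
\]
The sequence $\omega-1$ vanishes for $j\le J$, and it is the convolution of a sequence bounded by $1$ with $m$ uniform laws. So its $n$th forward difference is bounded by $(2/N)^n$ for $n\le m$. Differentiating $\chi$ replaces $\omega$ by its forward difference. Hence, for $z\ge0$ and $0\le n\le m$,
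\[
|(\chi-1)^{(n)}(z)|\le(2/N)^n\,\Pi(z),\qquad\Pi(z)=\Prob(\mathrm{Poisson}(z)>J-m).
\]
Now $\psi_t(b)-(b/B)^t$ is $\binom{2t}t^{-1}B^{-t}$ times the coefficient of $\zeta^t$ in $(b+\zeta)^{2t}\,(\chi-1)((b+\zeta)^2/2)$. Up to order $m$, this series is dominated coefficientwise by
\[
\Pi(b^2/2)\,(|b|+\zeta)^{2t}\exp\big(\tfrac2N(|b|\zeta+\zeta^2/2)\big).
\]
The latter has nonnegative coefficients, so its $t$th coefficient is at most $B^{-t}$ times its value at $\zeta=B$. As $2B^2/N\le m/2$, the error is at most $\Pi(b^2/2)e^{3m(1+|b|/B)}$. For $|b|\le B$, Chernoff's bound gives $\Pi(b^2/2)\le e^{B^2-(J-m)}\le e^{-2B^2}$.

Since $\omega_j=0$ for $j>2J$, we have $b^{2t}\chi(b^2/2)=Q(b)\phi(b)$ with $Q$ an even polynomial of degree at most $2t+4J$. The bounds $\|b^{2n}\|_{L^2(\phi)}\le(4e)^nn!$ and $(t+j)!/j!\le2^{t+j}t!$ give $\|Q\|_{L^2(\phi)}\le e^{O(B^2)}t!$. Differentiating $t$ times sends $H_{2j}\phi$ to $\pm\sqrt{(2j+t)!/(2j)!}\,H_{t+2j}\phi$. Here $t+2j\le23B^2$, so the factor is at most $(5B)^t$. This proves the claims about the coefficients.
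\end{proof}

\begin{lemma}\label{alg}
There are $K,C$, depending only on $c$, such that the following holds for $T\ge K(1+\sigma)\sqrt\ell$. Given the entries of $\mathbf M_n$, $n\le23B^2$, to accuracy $(2d)^{-CT^2}$, one can find an $\epsilon$-accurate answer with probability $0.9$ in $(2d)^{O(T^2)}$ arithmetic operations.
\end{lemma}

\begin{proof}
Implied constants depend only on $c$. Draw $i\sim\pi$ and let $V=b_iu_i/B$. Given $i$, its mean is $a_i=\frac c2w_i/|w_i|^2$. With $\rho=c^2/30$,
\[
\frac c2\le|a_i|\le\frac12,\qquad|a_i-a_j|=\frac{c\,|w_i-w_j|}{2|w_i||w_j|}\ge15\rho .
\]
Also $|V-a_i|\le|Z_i|/2$, where $Z_i=(S_i-T)/T$ has variance proxy $1/(K^2\ell)$. Let $\delta=c_1\epsilon p_{\min}$ with $c_1=c_1(c)$ small. Let $n_0=\lceil32\rho^{-4}\log(1/\delta)\rceil$ and $m=2n_0+1=O(\ell)$. We choose $K$ after these parameters, large enough that $6m\le K^2\ell\le B^2$ and $\Prob(|V-a_i|>\rho\mid i)\le\delta^2$.

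\emph{Step 1: integrating polynomials against $V$.} For $P(v)=\sum_{t\le m}\langle P_t,v^{\otimes t}\rangle$, identity (\ref{tensor}) gives
\[
\mathcal L(P):=\sum_{t,j}c_{t,j}\langle P_t\otimes I_d^{\otimes j},\mathbf M_{t+2j}\rangle=A\sum_{i,t}\pi_i\,\E\psi_t(b_i)\,\langle P_t,u_i^{\otimes t}\rangle .
\]
Let $\Sigma$ be the union of the segments $[-u_i,u_i]$, and suppose $|P|\le1$ on $\Sigma$. Then $|\langle P_t,u_i^{\otimes t}\rangle|\le3^m$ by (F2). If $|b_i|>B$, then $|Z_i|>1$ and $1+|b_i|/B\le2|Z_i|$, so $|\psi_t(b_i)|\le2e^{6m|Z_i|}$. Moreover,
\[
\E\big[e^{6m|Z_i|};|Z_i|>1\big]\le e^{6m-K^2\ell}\,\E e^{K^2\ell|Z_i|}\le2e^{6m-K^2\ell/2}.
\]
Together with Lemma \ref{approx}, for large $K$ this gives
\[
\big|A^{-1}\mathcal L(P)-\E[P(V);|V|\le1]\big|\le5(m+1)3^me^{6m-K^2\ell/2}\le\delta .
\]
All polynomials used below have coefficients of size $(2d)^{O(m)}$. For large $C$, the input therefore determines $\mathcal L(P)$ within $\delta$. Let $\widehat{\E}P$ be the computed value of $\mathcal L(P)/\mathcal L(1)$, which is linear in $P$. Since $A\ge1$, we get $\widehat{\E}P=\E[P(V);|V|\le1]+O(\delta)$ whenever $|P|\le1$ on $\Sigma$.

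\emph{Step 2: isolating a component.} The polynomial $\Theta(z)=\Prob(\mathrm{Bin}(n_0,\frac12+\frac z8)>n_0/2)$ maps $[-4,4]$ into $[0,1]$. By Hoeffding's inequality it is within $\delta$ of $\mathbf 1\{z>0\}$ for $\rho^2\le|z|\le4$. Say that a quadratic $q$ \emph{isolates} $i$ if, on $\Sigma$, we have $|q|\le4$, with $q\ge\rho^2$ within distance $\rho$ of $a_i$ and $q\le-\rho^2$ within distance $\rho$ of each other $a_j$.

In that case, apply Step 1 to $\Theta(q)$ and to $\langle e,v\rangle\Theta(q)$ for all unit vectors $e$. The event $|V-a_i|>\rho$ contributes $O(\delta)$ to $a_i$ by Cauchy--Schwarz. So $\widehat{\E}\Theta(q)=\pi_i+O(\delta)$ and $\widehat{\E}[v\Theta(q)]=\pi_ia_i+O(\delta)$. For small $c_1$, the point
\[
\mu(q)=\widehat{\E}[v\,\Theta(q)]\big/\widehat{\E}\Theta(q)
\]
is therefore within $\rho\epsilon$ of $a_i$.

\emph{Step 3: candidates.} Let $\lambda=2\rho^{-4}\log(4k)$ and $z\sim\mathcal N(0,I_d/\lambda)$. The symmetric set $G=\{z:\max_j|\langle z,u_j\rangle|\le\rho^2\}$ has probability at least $1/2$. Changing measure and using symmetry,
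\[
\Prob(z\in a_i+G)\ge\tfrac12e^{-\lambda|a_i|^2/2}\ge(2k)^{-O(1)}.
\]
Draw $(2k)^{O(1)}\le e^{O(\ell)}$ such vectors. With probability $0.9$, all have norm $O(\sqrt d)$ and every set $a_i+G$ is hit. For each $z$ and each $\vartheta\in\rho^2\mathbb Z\cap[-1,1]$, list $\mu(q)$ for $q(v)=\langle z,v\rangle-|v|^2/2-\vartheta$, provided it is defined and lies in the unit ball. If $z\in a_i+G$, then for some $\vartheta$ this $q$ is within $2\rho^2$ of $5\rho^2-|v-a_i|^2/2$ on $\Sigma$, so it isolates $i$. Hence every $a_i$ has a candidate within $\rho$.

\emph{Step 4: pruning.} Keep a candidate $a$ if $\widehat{\E}\Theta((9\rho^2-|v-a|^2)/2)\ge c\,p_{\min}/2$. This value is at least $\pi_i-O(\delta)$ if $|a-a_i|\le\rho$. It is $O(\delta)$ if $a$ is farther than $5\rho$ from every $a_j$. So each kept $a$ is within $5\rho$ of some $a_i$, and every $i$ occurs. Then $q=(49\rho^2-|v-a|^2)/2$ isolates $i$, and $\hat a=\mu(q)$ is within $\rho\epsilon$ of $a_i$. Keep one point from each group of these estimates at mutual distance at most $2\rho$, and output $\frac c2\hat a/|\hat a|^2$. Its distance from $w_i$ is $c|\hat a-a_i|/(2|\hat a||a_i|)\le\epsilon$.
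\end{proof}

These lemmas together determine the cost of thresholding.

\begin{theorem}\label{main}
Consider the model (\ref{model}) under (A1) and (A2), with $\ell=\log(1/(\epsilon p_{\min}))$.
\begin{enumerate}
\item[(i)] For every $s>1$ there are $\kappa_0,\ell_0>0$ such that, if $\sigma\ge sc$, $\ell\ge\ell_0$ and $d\ge(\sigma^2\ell/c^2)^3$, then every SQ thresholding algorithm for $k=2$ has cost at least $d^{\kappa_0\sigma^2\ell/c^2}$.
\item[(ii)] For all $k$ and $\sigma$, some SQ thresholding algorithm has cost and running time $d^{O((1+\sigma)^2\ell)}$. The implied constant depends only on $c$.
\item[(iii)] If $\sigma<c$, some SQ thresholding algorithm has cost and running time $\mathrm{poly}(d)(2k)^{O(\ell)}$. The implied constant depends only on $c$ and $\sigma$.
\end{enumerate}
The algorithms in (ii) and (iii) can be run on samples from (\ref{model}) within the same bounds.
\end{theorem}

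\begin{proof}
(i) We have $\min(\epsilon,p_{\min})\le e^{-\ell/2}$. For large $\ell_0$, Lemma \ref{low} therefore forces $T^2\ge\sigma^2\ell/(4C_0)$, and in particular $T/c\ge T_1$. Take $\eta$ from Lemma \ref{flat} with height $T/c$ and width $h/c$. Consider the model with weights $\pm cv$, equal proportions and noise $c\eta$.

Its retained law has the form $D_v$ with $Y$ constant. By (\ref{cond}), $\beta_n=0$ for $1\le n\le L:=\kappa\sigma^2\ell/(4C_0c^2)$. By (\ref{accept}) we may take $\beta=1/\alpha$ and $\gamma=d^{-L/4}/\alpha$. An $\epsilon$-accurate answer gives $\pm v$ within $1/4$. By Lemma \ref{sq}, one of the following holds:
\[
1/\alpha\ge d^{L/8},\qquad1/\tau\ge d^{L/16}/\sqrt2,\qquad\text{number of queries}\ge d^{-L/4}e^{\sqrt d/5}.
\]
Since $1\le L\le d^{1/3}$ and $d$ is large, the cost is at least $d^{L/20}$.

(ii) Take $T=K(1+\sigma)\sqrt\ell$ and $h=c\epsilon$. Since $\Prob(|b_i|\le B)\ge1/2$, (\ref{tensor}) with $n=0$ gives $\alpha\ge h\phi(B)/2=e^{-O(T^2)}$. Each entry of $\mathbf H_n$ has second moment at most $1$ under the Gaussian law, hence at most $1/\alpha$ under $\mathcal D$. Clipping it at $2/(\alpha\xi)$ changes its mean by at most $\xi/2$. So one query of tolerance $\alpha\xi^2/4$ gives an entry of $\mathbf M_n$ within $\xi$. Now apply Lemma \ref{alg}. Queries can be answered by sample averages at polynomial overhead.

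(iii) By (ii) we may assume $k<d$. Take $h=c\epsilon$ and $T=K'\sqrt\ell$ with $K'=K'(c,\sigma)$ large. The function $H_2\phi$ is negative only on $(-1,1)$, and $|b_i|<1$ implies $\eta>T-2$. By Chebyshev's inequality, $|S_i-T|\le1$ with probability at least $1/2$. In that event $2\le b_i\le(T+1)/c$, so $H_2(b_i)\ge2$. Since $\sigma<c$,
\[
\E(H_2\phi)(b_i)\ge\phi\big((T+1)/c\big)-e^{-(T-2)^2/(2\sigma^2)}\ge e^{-O(T^2)} .
\]
Thus $\mathbf M_2=\sum_i\theta_iu_iu_i^{\top}$ with $\theta_i\ge e^{-O(T^2)}$. Estimate $\mathbf M_2$ within $\xi$ in operator norm, and let $F$ be the orthogonal projection onto the top $k$ eigenvectors of the estimate. Its remaining eigenvalues are at most $\xi$, so $\theta_i|u_i-Fu_i|^2\le2\xi$. A choice $\xi=e^{-O(T^2)}$ gives $|w_i-Fw_i|\le\epsilon/2$.

The pair $(Fx,y)$ is now an MLR in dimension $k$. Its weights $Fw_i$ satisfy (A2) with $c/2$, and its noises $\eta+\langle w_i-Fw_i,x\rangle$ are $1$-subgaussian. Apply the algorithm of (ii) to it, with the same window and accuracy $\epsilon/2$.
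\end{proof}

\noindent\textbf{Remark.} With unlimited computation, $\mathrm{poly}(d,1/h)(2k)^{O(T^2)}$ retained samples suffice at every height allowed in Lemma \ref{alg}. For each $n\le23B^2$, use medians of means to estimate $\langle\mathbf M_n,e^{\otimes n}\rangle$ within $\xi$ for all $e$ in a $1/(2n)$-net of the sphere. Output any admissible model consistent with these estimates. Its tensors are within $4\xi$ of the true ones in operator norm. Restrict both models to the span of their weights, which has dimension at most $2k$. If $4\xi\le(4k)^{-CT^2}$, Lemma \ref{alg} succeeds for both on the same input, so their weights agree within $2\epsilon$.

\medskip
The hardness of high windows persists for one component, visible labels and much wider windows.

\begin{theorem}\label{trunc}
For every $\sigma>1$ there are $C_1,\kappa_1>0$ such that, for every $T\ge C_1$, some centered $\sigma$-subgaussian noise law with a smooth positive density has the following property. Let $k=1$, $|w_1|=1$, $0<h\le T/C_1$ and $d\ge T^6$. Suppose an SQ algorithm knows $W$ and the noise law, queries the law of $(x,y)$ given $y\in W$, and finds $w_1$ within $1/4$ with probability $2/3$. Then it makes at least $e^{\sqrt d/6}$ queries or uses tolerance at most $\min(d,T/h)^{-\kappa_1T^2}$. Moreover, $\alpha\ge he^{-T^2/2}/\sigma$.
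\end{theorem}

\begin{proof}
Choose $s>1$ with $s^2-1+s^4\le\sigma^2$. Take $\eta$ and $f$ from Lemma \ref{flat} with height $T/s$ and width $0$. Use the noise $\sqrt{s^2-1}\,N+s\eta$, where $N$ is an independent standard normal. Then $Y=y/s=u'+\eta$, where $u'$ is standard normal and has correlation $1/s$ with $u=\langle w_1,x\rangle$. Hence $\E[H_n(u)\mid Y]=s^{-n}\E[H_n(u')\mid Y]$. Given $y\in W$, the variable $u'$ is bounded, so the density ratio in Lemma \ref{sq} is bounded. Also $|Y-T/s|\le h$ and $f(Y)\ge e^{-T^2/2}$, which gives the bound on $\alpha$.

Let $m=\lfloor\kappa T^2/s^2\rfloor+1$. The derivatives of $f$ of orders $1,\dots,m-1$ vanish at $T/s$. By (\ref{cond}) and Taylor's theorem,
\[
\beta_n\le e^{T^2}s^{-2n}\quad(n\ge1),\qquad\beta_{m-j}\le e^{T^2}\frac{(h^2m)^j}{j!^2}\quad(0\le j<m).
\]
Put $\varrho=\max(d^{-1/4},h^2/m)$. For large $C_1$ we have $\varrho\le\min(d,T/h)^{-1/4}\le1/2$, and
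\[
\sum_{n\ge1}\beta_n\varrho^n\le e^{T^2}\varrho^m\Big(1+\sum_{j\ge0}\frac{m^{2j}}{j!^2}\Big)\le2e^{T^2+2m}\varrho^m=:\gamma .
\]
Take $\beta=e^{T^2}/(s^2-1)$. For large $C_1$ we get $\sqrt{2\gamma}\le\min(d,T/h)^{-m/10}$ and $\gamma/\beta\ge d^{-m/4}$. Since $m\le d^{1/3}+1$, Lemma \ref{sq} completes the proof.
\end{proof}

For example, take $T=\sqrt{\log d}$ and $h=1/d$. The survival probability is inverse polynomial and, by the remark, polynomially many samples suffice. Yet the SQ cost is $d^{\Omega(\log d)}$. It remains superpolynomial for every $h=o(T)$.

\section{Conclusion}
For fixed $c$ and noise level above $c$, learning an MLR from one narrow window has SQ cost $d^{\Theta(\sigma^2\log(1/(\epsilon p_{\min})))}$. Below that noise level the dependence on $d$ is polynomial. The lower bounds concern SQ algorithms and windows fixed in advance, and they do not apply to MLR with full data. They also do not cover a threshold redrawn for each sample. Indeed, if a sample is kept with probability $\min(1,e^{\omega(y-y_0)})$ for some $\omega>0$, then as $y_0\to\infty$ the retained law tends to a mixture of the Gaussians $\mathcal N(\omega w_i,I_d)$, for every subgaussian noise. We leave open the critical case $\sigma=c$, and whether one window gives time polynomial in $k$ when $\sigma<c$.

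\end{document}
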